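# A Trichotomy for Min-Max Belief Propagation on 0/1 Programs with a Unique Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max belief propagation (BP) is known to solve the weighted min-max flow problem when the optimum is unique. We ask how far this extends if BP may run on any factor graph that has finite domains, lists its factors as tables, and does not depend on the weights. We classify min-max 0/1 programs with $m$ variables and $\{0,\pm1\}$ equality constraints by the numbers of entries $+1$ and $-1$ allowed in a column. The worst-case size of a factor graph on which BP finds every unique optimum is polynomial for network flows, $m^{\Theta(\log m)}$ for the other classes with at most two nonzero entries per column, and $2^{m^{\Omega(1)}}$ for all remaining classes. The main step is a tight bound in circuit complexity: the smallest monotone circuit that finds the perfect matching of every $n$-vertex graph having exactly one has size $n^{\Theta(\log n)}$. All lower bounds are unconditional.

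**Key words.** Belief propagation, min-max BP algorithm, bottleneck matching, unique perfect matching, monotone circuit.

## 1. Introduction

Belief propagation (BP) [15] carries out the local updates of dynamic programming on graphical models that may contain cycles. For a few optimization problems it provably finds the optimum whenever the optimum is unique. Bayati et al. [3] showed this for bipartite weighted matching, and Gamarnik et al. [8] for minimum cost flow. For matching in general graphs, the results of [2, 18] also require the linear relaxation to have no fractional optimum. In all these theorems the number of iterations depends on the weights.

Dai et al. [6] removed this dependence by passing from sums to maxima. They showed that min-max BP finds a unique optimum of the weighted min-max flow ($\mathcal{WMMF}$) problem in a number of iterations linear in the number of vertices. Message passing for the related bottleneck assignment problem is analyzed in [20]. The stated aim of [6] was to identify the problems that BP solves in fully polynomial time, and problems beyond flows were left open.

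A counterexample on one factor graph does not answer this question, since auxiliary variables or larger regions [19] may repair the algorithm. One needs lower bounds for all factor graphs. Bessiere et al. [4] obtained such bounds for constraint propagation by relating it to monotone circuits. Bipartite matching needs monotone circuits of size $n^{\Omega(\log n)}$ by Razborov [17], and of size $2^{n^{\Omega(1)}}$ by Cavalar et al. [5]. These bounds do not survive the promise of a unique optimum: bipartite matching is a flow problem, and the promise makes it easy for BP. Their proofs use graphs of large minimum degree, whereas a graph with a unique perfect matching has a vertex of degree $O(\log n)$ [13, Section 5.3].

In this paper, we settle the question for min-max 0/1 programs with $\{0,\pm1\}$ equality constraints, classified by their column patterns. The factor graph may be arbitrary, provided that it is finite, given by tables, and independent of the weights. Polynomial size suffices for finding all unique optima only in the case of network flows. The next class contains bottleneck matching in general graphs, and its complexity is exactly $m^{\Theta(\log m)}$. Every larger class needs size $2^{m^{\Omega(1)}}$.

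The flow case is essentially the unit-capacity case of [6], and the last case is a short deduction from [4, 5]. The new part is the middle case, in both directions. It shows that finding a unique perfect matching has monotone circuit complexity $n^{\Theta(\log n)}$, although the task can be done in nearly linear time by an unrestricted algorithm [7]. To the best of our knowledge, neither the upper nor the lower bound was known.

Section 2 defines the problems. Section 3 describes the algorithm and states the results. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Definitions and Problem Statement

Let $A$ be a matrix with $m$ columns, entries in $\{0,\pm1\}$, and no zero row or column. Let $f$ be an integer vector such that $F=\{x\in\{0,1\}^m: Ax=f\}$ is nonempty. Given weights $w_e\ge0$, we consider the problem

$$\min_{x\in F}\ \max_e\ w_ex_e. \tag{I}$$

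We call $\max_e w_ex_e$ the *cost* of $x$. If $A$ is the incidence matrix of a digraph, (I) is the integral $\mathcal{WMMF}$ problem with unit capacities. If $A$ is the incidence matrix of $K_n$ and $f=\mathbf 1$, it is the bottleneck perfect matching problem.

A column has *pattern* $(p,q)$ if it has $p$ entries $+1$ and $q$ entries $-1$. A *pattern class* is a set $\mathcal T$ of patterns that contains a nonzero pattern and is closed under decreasing $p$ or $q$. A matrix has *type* $\mathcal T$ if the patterns of all its columns lie in $\mathcal T$.

A graph is *uniquely matchable* if it has exactly one perfect matching. We write $V(\kappa)$ for the set of vertices covered by a matching $\kappa$. Two matchings are *compatible* if their union is a matching. A *monotone circuit* consists of inputs, constants, and binary AND and OR gates. All of these are called gates and count towards its size. Logarithms are to base 2.

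We use three known results.

- **Kotzig's theorem** [12, 13]. In a nonempty uniquely matchable graph, some edge of the perfect matching is a bridge.
- **Harris's inequality** [10]. For independent random bits, conditioning on a decreasing event cannot raise the probability of an increasing event.
- **The matching lower bound** [5, Theorem 1]. A monotone circuit that decides whether a subgraph of $K_{n,n}$ has a perfect matching has size at least $2^{n^{1/3-o(1)}}$.

## 3. BP Algorithm for Min-Max 0/1 Programs

### 3.1. Models

A *model* of $(A,f)$ is a factor graph with the following properties.

(a) Its variables have finite domains and include $x_1,\dots,x_m$, each with domain $\{0,1\}$.

(b) Each factor $a$ is a constraint on a set of variables, given by a table $R_a$ of allowed tuples.

(c) Every $x\in F$ extends to an assignment that satisfies all factors.

The *size* of a model is the sum of the domain sizes plus the number of entries in all tables. The model may depend on $(A,f)$ in any way, but not on $w$. The weights enter through the variable functions: $\phi_i(\xi)=w_e\xi$ if $i$ is the variable $x_e$, and $\phi_i=0$ if $i$ is auxiliary.

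### 3.2. Algorithm and results

We use the conventions $\max\emptyset=0$ and $\min\emptyset=+\infty$.

**Algorithm 1** Min-max BP on a model of size $s$

1. Set $m^0_{a\to i}(\xi)=0$ for every factor $a$, variable $i\in a$ and value $\xi$.
2. For $t=1,\dots,s+1$, compute
$$m^t_{i\to a}(\xi)=\max\Big\{\phi_i(\xi),\ \max_{a'\ni i,\ a'\ne a}m^{t-1}_{a'\to i}(\xi)\Big\},$$
$$m^t_{a\to i}(\xi)=\min_{\tau\in R_a,\ \tau_i=\xi}\ \max_{j\in a\setminus i}m^t_{j\to a}(\tau_j).$$
3. Compute the beliefs $b_i(\xi)=\max\{\phi_i(\xi),\max_{a\ni i}m^{s+1}_{a\to i}(\xi)\}$. Write $b_e$ for the belief of $x_e$.
4. For each $e$, return a minimizer of $b_e$.

The algorithm takes $s^{O(1)}$ comparisons, and further iterations would change nothing (Lemma 3). A model is *exact* if, for every $w$ for which (I) has a unique optimum $x^*$,

$$b_e(x_e^*)<b_e(1-x_e^*)\quad\text{for all } e.$$

A single factor with table $F$ is an exact model of size $O(m2^m)$. Let $\beta(A,f)$ be the least size of an exact model. Let $\beta_{\mathcal T}(m)$ be the maximum of $\beta(A,f)$ over all feasible systems of type $\mathcal T$ with at most $m$ columns.

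**Theorem 1** *For every pattern class $\mathcal T$, exactly one of the following cases holds.*

1. *Every $(p,q)\in\mathcal T$ has $p,q\le1$. Then $\beta_{\mathcal T}(m)=O(m^2)$.*
2. *Every $(p,q)\in\mathcal T$ has $p+q\le2$, and $\mathcal T$ contains $(2,0)$ or $(0,2)$. Then $\beta_{\mathcal T}(m)=m^{\Theta(\log m)}$. The lower bound already holds for bottleneck perfect matching on complete graphs.*
3. *Some $(p,q)\in\mathcal T$ has $p+q=3$. Then $\beta_{\mathcal T}(m)\ge2^{m^{1/6-o(1)}}$.*

A circuit with one input and one output for each edge of $K_n$ *finds unique matchings* if it maps every uniquely matchable graph on these $n$ vertices to its perfect matching. Nothing is required on other inputs.

**Theorem 2** *For even $n$, the least size of a monotone circuit that finds unique matchings is $n^{\Theta(\log n)}$.*

## 4. Proof of Correctness and Convergence

A value $\xi$ of a variable $i$ *survives at* $\lambda$ if $b_i(\xi)\le\lambda$. The first lemma records the familiar link between min-max messages, thresholds and arc consistency [16]. Part (d) is the connection to circuits used in [4].

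**Lemma 3** *For a model of size $s$ and $0\le\lambda<\infty$, the following hold.*

*(a) The messages are nondecreasing in $t$, and the factor messages $m^t_{a\to i}$ are constant from $t=s+1$ on.*

*(b) If $x\in F$ has cost at most $\lambda$, all values in a satisfying extension of $x$ survive at $\lambda$.*

*(c) If a value $\xi$ of $i$ survives at $\lambda$, every factor $a\ni i$ has a tuple $\tau$ with $\tau_i=\xi$ all of whose entries survive at $\lambda$.*

*(d) A monotone circuit of size $s^{O(1)}$ computes the bits $[b_e(\xi)=0]$ from the bits $[w_e=0]$.*

*Proof.* The updates are monotone and start from zero, so the messages are nondecreasing. For each $\lambda$, the set $\{(a,i,\xi):m^t_{a\to i}(\xi)\le\lambda\}$ is determined by the same set at time $t-1$. It shrinks with $t$ and has at most $s$ elements at time 1. This proves (a).

For (b), induction on $t$ shows that all messages are at most $\lambda$ on the values of the extension.

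For (c), consider the fixed point. Since $m_{a\to i}(\xi)\le\lambda$, some $\tau\in R_a$ with $\tau_i=\xi$ has $m_{j\to a}(\tau_j)\le\lambda$ for all $j\ne i$. Also $m_{i\to a}(\xi)\le b_i(\xi)\le\lambda$. Hence $m_{a\to j}(\tau_j)\le\lambda$ for all $j\in a$, and $b_j(\tau_j)=\max\{m_{j\to a}(\tau_j),m_{a\to j}(\tau_j)\}\le\lambda$.

For (d), replace every message by the bit saying that it is zero. Maxima become ANDs and minima become ORs. □

For the rest of this section, let $x^*$ be a unique optimum of (I), with cost $\lambda^*$. Survival refers to $\lambda^*$. By Lemma 3(b), a model is exact provided that no value $1-x_e^*$ ever survives.

Call a column $e$ *free* if $w_e\le\lambda^*$. If $e$ is not free, then $x^*_e=0$ and the value 1 does not survive. An assignment *changes* $e$ if it gives $x_e$ the value $1-x_e^*$. The *sign* of $e$ in row $v$ is $A_{ve}(1-2x_e^*)$. An assignment satisfies row $v$ exactly when it changes equally many columns of each sign in that row. By uniqueness, no nonempty set of free columns is balanced in this way in every row.

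Assume that every column has at most two nonzero entries. Let row $v$ have its nonzero entries in columns $e_1,\dots,e_d$. Introduce variables $\sigma_{v,0},\dots,\sigma_{v,d}$ and the constraints

$$\sigma_{v,i}=\sigma_{v,i-1}+A_{ve_i}x_{e_i},\qquad 1\le i\le d. \tag{1}$$

Here $\sigma_{v,0}$ has domain $\{0\}$, $\sigma_{v,d}$ has domain $\{f_v\}$, and the others have domain $\{-m,\dots,m\}$. This gives a model $\Phi_0$ with $O(m)$ variables and size $O(m^2)$.

**Lemma 4** *If every column has at most one $+1$ and at most one $-1$, then $\Phi_0$ is exact.*

*Proof.* Suppose that the set $Z$ of columns whose changed value survives is nonempty. All its columns are free. Let $e\in Z$ occur in row $v$. Applying Lemma 3(c) along the path of constraints (1), we extend the changed value of $e$ to a solution of row $v$ made of surviving values. So row $v$ contains a column of $Z$ of the opposite sign.

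View each $e\in Z$ as an arc from the row where its sign is positive to the row where it is negative. Use one extra vertex for all missing ends. Only the extra vertex can be a nonisolated source or sink, so there is a directed cycle. Changing its columns gives a second optimum, a contradiction. □

Case 2 needs a stronger form of consistency. Call a family $\mathcal S$ of matchings *$L$-extendable* if it is closed under subsets and, for every member $\mu$ with $|\mu|<L$ and every vertex $u$, some member containing $\mu$ covers $u$. For $\mu\in\mathcal S$, the family $\mathcal S/\mu=\{\nu:\nu\cup\mu\in\mathcal S\}$ is then $(L-|\mu|)$-extendable.

**Lemma 5** *Let $X$ be a graph on $N\ge2$ vertices with a unique perfect matching $M$. If $\mathcal S$ is an $L$-extendable family of matchings of $X$ and $L\ge2\log N+2$, then every member of $\mathcal S$ is a subset of $M$.*

*Proof.* An *exit* of a vertex set $W$ is an edge with exactly one end in $W$. We first prove the following claim by induction on $|W|$.

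*Claim. Let $W$ be the vertex set of a nonempty subset of $M$. Let $\mathcal S$ be $L$-extendable with $L\ge2\log|W|+2$. If some member contains an exit of $W$, then some member contains two exits of $W$.*

By Kotzig's theorem, $X[W]$ has a bridge $cd\in M$. Split $W=C\cup D$ so that $c\in C$, $d\in D$, $|C|\le|W|/2$, and $cd$ is the only edge between $C$ and $D$. Put $C'=C\setminus\{c\}$ and $D'=D\setminus\{d\}$. Both are vertex sets of subsets of $M$. An exit of $C'$ either ends at $c$ or is an exit of $W$, and likewise for $D'$ and $d$. If $C'\neq\emptyset$ and $|\mu|\le2$, the induction hypothesis applies to $C'$ and $\mathcal S/\mu$, because $L-2\ge2\log|C'|+2$.

We use the following observation.

$(*)$ If $\mu\in\mathcal S$, $|\mu|\le2$, and $\mu$ has an edge at $d$ other than $cd$, then some member containing $\mu$ has an exit of $W$ with an end in $C$.

To see this, cover $c$ in $\mathcal S/\mu$. The edge used is not $cd$. If it is an exit of $W$, we are done. Otherwise it is an exit of $C'$, and induction gives a member of $\mathcal S/\mu$ with two exits of $C'$. At most one of them ends at $c$, so the other proves $(*)$.

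Suppose first that some member contains an exit of $D'$. By induction, some member $\mu$ consists of two exits of $D'$. If neither ends at $d$, both are exits of $W$. Otherwise one ends at $d$ and the other is an exit of $W$ with an end in $D$. Then $(*)$ supplies a second exit.

Suppose now that no member contains an exit of $D'$. Let $\{g\}\in\mathcal S$, where $g$ is an exit of $W$. Its end in $W$ is $d$ or lies in $C$. If it is $d$, apply $(*)$ to $\{g\}$. If it lies in $C$, extend $\{g\}$ by an edge $g'$ covering $d$. Then $g'$ is either a second exit of $W$ or the edge $cd$. In the latter case, $g$ is an exit of $C'$ and $\{g\}\in\mathcal S/\{cd\}$. Induction gives a member of $\mathcal S/\{cd\}$ with two exits of $C'$. Neither ends at $c$, so both are exits of $W$. This proves the claim.

Now delete from $X$ every edge outside $M$ that lies in no member of $\mathcal S$. Suppose that an edge outside $M$ remains. Its component has at least four vertices and has a bridge $cd\in M$. One side of this bridge, say the side $C$ of $c$, has more than one vertex. So some edge joins $c$ to $C'=C\setminus\{c\}$, and this edge lies in a member of $\mathcal S$. The claim gives two disjoint exits of $C'$. But every exit of $C'$ ends at $c$, a contradiction. □

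We next define a model $\Phi_K$ that enforces the usual $K$-consistency on $\Phi_0$. For each nonempty set $J$ of at most $K$ variables of $\Phi_0$, it has one variable whose values are the assignments to $J$ that satisfy all constraints (1) inside $J$. The variable for $J=\{x_e\}$ is $x_e$ itself. Whenever $J\subset J'$ and $|J'|=|J|+1$, a binary factor requires the two assignments to agree. The size of $\Phi_K$ is $m^{O(K)}$.

**Lemma 6** *Suppose that every column has at most two nonzero entries. Let $L=\lceil2\log(4m)\rceil+2$ and $K=2L+2$. Then $\Phi_K$ is exact.*

*Proof.* Let $\mathcal H$ consist of all surviving assignments and the empty assignment. By Lemma 3(b) and (c), $\mathcal H$ is closed under restriction, and each member on fewer than $K$ variables extends within $\mathcal H$ to any further variable. Members of $\mathcal H$ change only free columns. We may assume that a free column exists.

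Define a graph $X$. Its vertices are the triples $(e,v,c)$ with $e$ free, $A_{ve}\ne0$ and $c\in\{1,2\}$, so there are at most $4m$. Its edges are of two kinds.

- The edges of a perfect matching $M$. If column $e$ occurs in rows $u\ne v$, join $(e,u,c)$ to $(e,v,c)$ for $c=1,2$. If it occurs only in row $v$, join $(e,v,1)$ to $(e,v,2)$.
- *Exchange edges.* Join $(e,v,c)$ to $(e',v,c)$ whenever $e$ and $e'$ have opposite signs in row $v$.

The matching $M$ is unique. Indeed, in any other perfect matching, the vertices covered by exchange edges form the vertex set of a nonempty subset of $M$. Fix a value of $c$ that occurs in this set. The columns of the vertices in the set with this $c$ are balanced in every row, which is impossible.

Let $\mathcal S$ be the family of matchings $\mu$ of $X$ that have a witness $\alpha\in\mathcal H$ of the following kind. The assignment $\alpha$ is defined on the columns occurring in $\mu$. It changes those occurring in exchange edges of $\mu$, and it does not change those occurring in $\mu\cap M$. Clearly $\mathcal S$ is closed under subsets.

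We show that $\mathcal S$ is $L$-extendable. Let $|\mu|<L$, and let $u=(e,v,c)$ be a vertex not covered by $\mu$. Extend the witness $\alpha$ to $x_e$ within $\mathcal H$. It now has at most $2L-1$ variables.

If $\alpha$ does not change $e$, add the edge of $M$ at $u$. Its other end belongs to the same column, so it is not covered by $\mu$.

If $\alpha$ changes $e$, let $e_1,\dots,e_d$ be the columns of row $v$. Construct $\alpha_1,\dots,\alpha_d\in\mathcal H$ such that $\alpha_i$ extends $\alpha$ to $\sigma_{v,i-1},x_{e_i},\sigma_{v,i}$, and agrees with $\alpha_{i-1}$ on $\sigma_{v,i-1}$ when $i>1$. Each $\alpha_i$ is obtained from the previous one by restriction and extension, and has at most $K$ variables. By (1), the values $\alpha_i(x_{e_i})$ satisfy row $v$, and they agree with $\alpha$. So they change equally many columns of each sign.

The vertices $(\cdot,v,c)$ covered by exchange edges of $\mu$ belong to changed columns and are balanced in sign. The vertex $u$ belongs to a further changed column. Hence some changed column $e_i$ has the sign opposite to $e$ and has $(e_i,v,c)$ not covered by an exchange edge of $\mu$. This vertex is not covered by $\mu\cap M$ either, since $e_i$ is changed. Join it to $u$. A restriction of $\alpha_i$ is a witness for the enlarged matching.

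Finally, suppose that the changed value of some $x_e$ survives. Starting the last argument from $\mu=\emptyset$ and this value gives a member of $\mathcal S$ containing an exchange edge. This contradicts Lemma 5. □

## 5. Proof of the Lower Bounds

The proof belongs to the approximation method of Razborov [17], in the top-down form used in lifting theorems [9, 14]. Lemma 10 is a spread argument of the kind used for sunflowers [1], and the count in Lemma 11 is modelled on the switching lemma [11]. The main difficulty is that the graphs to be rejected must be subgraphs of uniquely matchable graphs.

### 5.1. The hard instances

Let $k$ be a sufficiently large integer, and put

$$h=2^{20k+1}-1,\qquad R=2^{400k},\qquad r=R-h.$$

Take the complete binary tree of depth $20k$, which has $h$ nodes. Let $H$ be the bipartite graph that joins two nodes when one is an ancestor of the other and their depths have opposite parity. This is a subgraph of the classical type of uniquely matchable graph with logarithmic minimum degree (compare [13, Section 5.3]). A node of depth $i$ has at least $i/2$ neighbors above it and at least $(20k-i)/2$ below it. Thus $H$ has minimum degree at least $10k$.

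Let $\Gamma$ be the disjoint union of $r$ copies of $K_{R,R}$, called *blocks*. Independently in each block, place two disjoint copies of $H$ uniformly at random, with the roots on opposite sides. They occupy $h$ vertices of each side. Let $B$ be the union of all these copies, and let $U$ be its vertex set. Define the *planted graph*

$$G=B\cup\Gamma[V(\Gamma)\setminus U].$$

Since $h$ is odd, $G$ has no perfect matching. We need two further facts.

**(P1)** Any $t$ given vertices all lie in $U$ with probability at most $(h/R)^t$.

**(P2)** A matching of $B$ with fewer than $5k$ edges can be extended within $B$ to cover any given vertex of $U$, by adding at most one edge.

The first holds because $U$ meets the sides of the blocks in independent uniform $h$-subsets. The second follows from the minimum degree.

**Lemma 7** *Every planted graph is a spanning subgraph of a uniquely matchable graph $G^+$.*

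*Proof.* Let $P_i$ and $Q_i$ be the two sides of block $i$ outside $U$. Each has $r$ vertices. Add the following edges to $G$:

- in each of the $2r$ trees, all ancestor–descendant pairs and all sibling pairs;
- a perfect matching between the $2r$ roots and $P_1\cup Q_r$;
- a perfect matching between $Q_i$ and $P_{i+1}$, for $1\le i<r$.

Each tree has odd order and only one edge leaves it, so that edge is forced. Suppose that a non-leaf node and all its ancestors are matched outside the subtrees of its two children. These subtrees have odd order, and the only remaining edge leaving either is the sibling edge between their roots. So that edge is forced. By induction, all sibling edges are forced.

Now $P_1$ and $Q_r$ are used up. This forces the matching between $Q_1$ and $P_2$, then that between $Q_2$ and $P_3$, and so on. The forced edges form a perfect matching. □

The graph $G^+$ is not bipartite, so there is no conflict with Lemma 4. The next two subsections prove the following.

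**Proposition 8** *For all sufficiently large $k$, a monotone circuit that accepts every perfect matching of $\Gamma$ and rejects every planted graph has at least $R^{k/8}/2$ gates.*

### 5.2. Forbidden matchings

**Lemma 9** *Let $\Gamma'$ be a disjoint union of balanced complete bipartite graphs of degree at most $R$. Let $\mathcal P$ be a nonempty family of $j$-edge matchings of $\Gamma'$, where $1\le j\le2k$. Suppose that every nonempty edge set $\rho$ lies in at most $|\mathcal P|R^{-3|\rho|/2}$ members. Then a uniform perfect matching of $\Gamma'$ contains no member of $\mathcal P$ with probability less than $2^{-k^3}$.*

*Proof.* Put $\pi=R^{-5/4}$ and $T=4k^3$. Let $Z_1,\dots,Z_T$ be independent random edge sets, each containing every edge independently with probability $\pi$. Let $Z$ be their union. The isolated edges of $Z$ form a matching. Extend it uniformly at random to a perfect matching $M$. The law of $M$ is invariant under permutations of each side of each component, so $M$ is uniform.

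Fix an order on $\mathcal P$. In round $i$, let $\mathcal Q_i$ consist of the members that are vertex-disjoint from those selected earlier. Select the first member of $\mathcal Q_i$ contained in $Z_i$. If there is none, the round *fails*.

A vertex is covered by at most an $R\cdot R^{-3/2}=R^{-1/2}$ fraction of $\mathcal P$. The selected members cover at most $4kT$ vertices. Hence $|\mathcal Q_i|\ge|\mathcal P|/2$. Given the earlier rounds, the number of members of $\mathcal Q_i$ in $Z_i$ has mean $|\mathcal Q_i|\pi^j$ and variance at most

$$|\mathcal Q_i|\sum_{\ell=1}^j\binom j\ell|\mathcal P|R^{-3\ell/2}\pi^{2j-\ell}=|\mathcal Q_i||\mathcal P|\pi^{2j}\big((1+R^{-1/4})^j-1\big).$$

By Chebyshev's inequality, the round fails with conditional probability at most $8kR^{-1/4}\le1/16$. So at least $T/2$ rounds fail with probability at most $2^T16^{-T/2}=2^{-T}$.

Now condition on the outcomes of all rounds, and suppose that at least $T/2$ members were selected. Call a pair $(i,e)$ a *stray* if $e\in Z_i$, the edge $e$ touches a selected member, and $e$ is not in the member selected in round $i$. If $M$ contains no selected member, then each selected member has an edge that is not isolated in $Z$, and so is touched by a stray. An edge touches at most two selected members. Thus there are at least $T/4$ strays.

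The conditioning says that each selected member lies in its own $Z_i$, together with a decreasing event in the remaining bits. Having at least $T/4$ strays is an increasing event in those bits. At most $4kT^2R$ pairs can be strays. By Harris's inequality, the conditional probability of at least $T/4$ strays is at most

$$(4kT^2R\pi)^{T/4}=(64k^7R^{-1/4})^{k^3}\le4^{-k^3}.$$

Since $2^{-T}+4^{-k^3}<2^{-k^3}$, the lemma follows. □

Suppose that a monotone circuit with $S<R^{k/8}/2$ gates accepts every perfect matching of $\Gamma$. We will find a planted graph that it accepts.

Call a matching of $\Gamma$ *small* if it has at most $2k$ edges. There are at most $R^{6k}$ small matchings. Put $\varepsilon=2^{-k^3}$, and give the perfect matchings of $\Gamma$ the uniform measure. Let $\Omega$ initially contain all of them. As long as some gate $g$ and some small $\kappa$ give a set

$$\Omega(g,\kappa)=\{M\in\Omega:\ \kappa\subseteq M,\ g(M)=1\}$$

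that is nonempty and has measure less than $\varepsilon$, delete that set from $\Omega$. Each pair $(g,\kappa)$ is used at most once. So the deleted measure is at most $SR^{6k}\varepsilon<R^{-2k}$. A small matching lies in a uniform perfect matching with probability at least $R^{-2k}$. The final $\Omega$ therefore has two properties.

**(Q1)** Each $\Omega(g,\kappa)$ is empty or has measure at least $\varepsilon$.

**(Q2)** Every small matching is contained in a member of $\Omega$.

A small matching $\kappa$ is *forbidden* for $g$ if $\Omega(g,\kappa)=\emptyset$. An *obstacle* of $g$ is an inclusion-minimal forbidden matching. These notions do not depend on $B$.

**Lemma 10** *For every gate $g$, matching $\kappa_0$ and $j\ge1$, at most $R^{3j/2}$ obstacles of $g$ consist of $\kappa_0$ and $j$ further edges.*

*Proof.* Take a counterexample with $j$ as small as possible. Let $\mathcal P$ consist of the sets $\kappa\setminus\kappa_0$ for these obstacles $\kappa$, so that $|\mathcal P|>R^{3j/2}$. By minimality, a nonempty set $\rho$ of at most $j$ edges lies in at most $R^{3(j-|\rho|)/2}<|\mathcal P|R^{-3|\rho|/2}$ members. This is trivial when $|\rho|=j$.

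No member of $\Omega(g,\kappa_0)$ contains a member of $\mathcal P$. By Lemma 9 applied to $\Gamma-V(\kappa_0)$, the measure of $\Omega(g,\kappa_0)$ is less than $\varepsilon$. By (Q1), $\kappa_0$ is forbidden. But it is a proper subset of an obstacle, a contradiction. □

### 5.3. Guards

A matching $z\subseteq B$ is a *guard* of $g$ if no obstacle of $g$ contained in $B$ is compatible with $z$. Equivalently, no matching in $B$ that is forbidden for $g$ is compatible with $z$.

**Lemma 11** *There is a choice of $B$ such that the following hold for every gate $g$.*

*(a) Every obstacle of $g$ contained in $B$ has at most $k$ edges.*

*(b) If $g$ has a guard with at most $2k$ edges, it has a guard with at most $k$ edges.*

*Proof.* Fix $g$, and put

$$\eta=h/R,\qquad \theta=2^kR^{3/2}\eta^2(2h)^2.$$

Then $\theta\le2^{81k+6}R^{-1/2}\le R^{-1/4}/4$. By Lemma 10 and (P1), property (a) fails with probability at most

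$$\sum_{j>k}R^{3j/2}\eta^{2j}\le\sum_{j>k}\theta^j\le R^{-k/8}.$$

Suppose that (a) holds and (b) fails. Let $z$ be a guard with at most $2k$ edges. We construct matchings $\emptyset=y_0\subset y_1\subset\cdots$ in $B$, all compatible with $z$.

As long as $|y_{i-1}|\le k$, the matching $y_{i-1}$ is not a guard. Choose an obstacle $\kappa_i\subseteq B$ compatible with it, and put $\rho_i=\kappa_i\setminus y_{i-1}$. This set is vertex-disjoint from $y_{i-1}$ and has at most $k$ edges. It is nonempty, since otherwise $\kappa_i$ would be compatible with $z$.

Obtain $y_i$ from $y_{i-1}$ by covering the vertices of $\rho_i$ one at a time. At a vertex not yet covered, add its edge in $z$ if it has one. Otherwise apply (P2) to the union of $z$ and the current matching. Before each addition this union has fewer than $2k+k+2k$ edges, so (P2) applies.

The process ends with $|y_t|>k$. Since $|y_i|\le|y_{i-1}|+2|\rho_i|$, the number $\ell=\sum_i|\rho_i|$ exceeds $k/2$.

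We take a union bound over all sequences $(\kappa_1,y_1,\dots,\kappa_t,y_t)$ in $\Gamma$ of this shape. Such a sequence can occur only if $V(y_t)\subseteq U$. By (P1), we may weight it by a factor $\eta$ for each vertex of $y_t$. Given $y_{i-1}$ and $j=|\rho_i|$, step $i$ is described as follows.

- There are at most $2^k$ choices for $\kappa_i\cap y_{i-1}$.
- By Lemma 10, there are then at most $R^{3j/2}$ choices for $\rho_i$. Its $2j$ vertices lie outside $V(y_{i-1})$ and contribute the weight $\eta^{2j}$.
- Each of these vertices has a partner in $y_i$. The partner is either one of at most $2k$ vertices of $\rho_i$, or one of at most $R$ further new vertices, each of weight $\eta$. This contributes at most $(2k+h)^{2j}\le(2h)^{2j}$.

So step $i$ has total weight at most $\theta^j$. There are fewer than $2^\ell$ ways to write $\ell$ as an ordered sum of positive integers. Hence the probability that (a) holds and (b) fails is at most

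$$\sum_{\ell>k/2}(2\theta)^\ell\le R^{-k/8}.$$

Summing over all gates gives a failure probability of at most $2SR^{-k/8}<1$. □

**Proof of Proposition 8:** Fix $B$ as in Lemma 11, and let $G$ be its planted graph. We show by induction along the circuit that $g(G)=1$ whenever $g$ has a guard $z$ with at most $k$ edges.

*Constants and inputs.* There is nothing to prove for the constant 1 or for an input edge in $G$. For the constant 0 and for an input edge outside $\Gamma$, the empty matching is forbidden, so there is no guard. An input edge $e\in\Gamma\setminus G$ has an end $u\in U$. By (P2), some edge $e'\in B$ at $u$ is compatible with $z$. No perfect matching contains both $e$ and $e'$, so $\{e'\}$ is forbidden. Again there is no such guard.

*The case $g=g_1\wedge g_2$.* A matching forbidden for $g_1$ or $g_2$ is forbidden for $g$. So $z$ is a guard of both, and $g(G)=1$.

*The case $g=g_1\vee g_2$.* If $z$ is a guard of $g_1$, we are done. Otherwise some obstacle $\kappa_1\subseteq B$ of $g_1$ is compatible with $z$, and $|\kappa_1|\le k$. Suppose that an obstacle $\kappa_2\subseteq B$ of $g_2$ were compatible with $z\cup\kappa_1$. Then $\kappa_1\cup\kappa_2$ would be small, forbidden for $g$, and compatible with $z$, which is impossible. So $z\cup\kappa_1$ is a guard of $g_2$ with at most $2k$ edges. By Lemma 11(b) and induction, $g_2(G)=1$.

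The output gate accepts all of $\Omega$, so by (Q2) it has no forbidden matching. The empty matching is therefore a guard of it, and the circuit accepts $G$. □

### 5.4. Proofs of the main results

**Proof of Theorem 2:** Consider an exact model of size $s$ for bottleneck perfect matching on $K_n$. Given a graph, put $w_e=0$ on its edges and $w_e=1$ elsewhere. If the graph is uniquely matchable, its perfect matching is the unique optimum and has cost 0. By Lemma 3(b) and exactness, this matching is $\{e:b_e(1)=0\}$. So Lemma 3(d) yields a monotone circuit of size $s^{O(1)}$ that finds unique matchings. With Lemma 6, this proves the upper bound.

For the lower bound, put $k=\lfloor(\log n-1)/800\rfloor$, so that $\Gamma$ has $2rR\le n$ vertices. Fix a perfect matching $M_0$ of the remaining vertices. Let $\Psi$ be a monotone circuit that finds unique matchings. Define a circuit on subgraphs $Y$ of $\Gamma$ that accepts when $Y\cap\Psi(Y\cup M_0)$ covers every vertex of $\Gamma$. It is monotone and needs $O(n^2)$ additional gates.

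This circuit accepts every perfect matching of $\Gamma$. Let $G$ be a planted graph, and let $M^+$ be the perfect matching of the graph $G^+$ from Lemma 7. By monotonicity,

$$\Psi(G\cup M_0)\subseteq\Psi(G^+\cup M_0)=M^+\cup M_0.$$

Accepting $G$ would thus require $M^+\subseteq G$, but $G$ has no perfect matching. By Proposition 8, the size of $\Psi$ is at least $2^{50k^2-1}-O(n^2)=n^{\Omega(\log n)}$. □

**Proof of Theorem 1:** The three cases are disjoint, and they are exhaustive because $\mathcal T$ is closed downwards. Lemmas 4 and 6 give the upper bounds. Negating $A$ and $f$ exchanges $p$ and $q$ without changing $F$. So for the lower bounds it suffices to treat classes containing $(2,0)$, $(2,1)$ or $(3,0)$.

Bottleneck perfect matching on $K_n$ has $\binom n2$ columns, all of pattern $(2,0)$. As shown in the proof of Theorem 2, an exact model of size $s$ gives a monotone circuit of size $s^{O(1)}$ that finds unique matchings. Hence $s=n^{\Omega(\log n)}$, which proves case 2.

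For case 3, number the vertices of $K_{n,n}$ from 1 to $2n$. Take a variable $x_e$ for each edge, a variable $u_v$ for each vertex, and the equations

$$u_v+\sum_{e\ni v}x_e=1,\qquad 1\le v\le2n.$$

We force all $u_v$ to be equal. If $(2,1)\in\mathcal T$, add $u_v-u_{v+1}=0$ for $v<2n$. If $(3,0)\in\mathcal T$, add instead new variables $u'_v$ with $u_v+u'_v=1$ and $u'_v+u_{v+1}=1$. The system has type $\mathcal T$ and $n^2+O(n)$ columns. It has one solution with $u_1=1$ and all $x_e=0$. Its other solutions have $u_1=0$ and correspond to the perfect matchings.

Given $Y\subseteq K_{n,n}$, assign weight 1 to the edges outside $Y$ and weight 0 to all other variables. If $Y$ has a perfect matching, the belief of $u_1=0$ is zero by Lemma 3(b). If it has none, the solution with $u_1=1$ is the unique optimum, and in an exact model this belief is positive. By Lemma 3(d), an exact model of size $s$ therefore gives a monotone circuit of size $s^{O(1)}$ for bipartite perfect matching. The bound of [5] gives $s\ge2^{n^{1/3-o(1)}}$, as required. □

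**Remark.** The lower bounds use only weights in $\{0,1\}$ and instances of optimal cost 0. On these, the belief of an optimal value is always 0. Beliefs obtained from zero messages by any schedule of the same updates are at most the final beliefs of Algorithm 1. So the lower bounds hold for every update schedule and every stopping time.

## 6. Conclusion

We have determined which column-pattern classes of min-max 0/1 programs admit polynomial-size factor graphs on which min-max BP finds every unique optimum. They are exactly the network flow classes. For general matching, regions of $O(\log m)$ variables make BP correct, and no other choice of factor graph improves the resulting size $m^{O(\log m)}$ beyond the constant in the exponent. Thus the obstruction caused by odd cycles can be overcome, but only at a superpolynomial price.

The lower bounds concern min-max updates on finite, explicitly tabulated models that do not depend on the weights. They do not cover min-sum or sum-product BP, real-valued auxiliary variables, or procedures such as decimation that alter the instance during the run. Two natural next steps are to extend the lower bound to real-valued auxiliary variables, and to classify matrix families that are not defined by column patterns, beginning with totally unimodular matrices.
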